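# The Exact Depth Coefficient of Greedy Shared Decision Trees for Point Color Recognition in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies approximate shared decision trees for agents that recognize the colors of points using a common set of vertical and horizontal lines. Ostonov, Moshkov and Zielosko bounded the depth of their greedy $\alpha$-decision tree for this problem by $4\ln\frac1\alpha+1$. We prove that, for $0<\alpha<1$, its worst-case depth over all grid sizes and all numbers of agents lies between $\lceil\log_\lambda\frac1\alpha\rceil$ and $\lceil\log_\lambda\frac1\alpha\rceil+2$, where $\lambda=1.675\ldots$ is the largest root of $\lambda^3-4\lambda+2=0$. The exact coefficient of $\ln\frac1\alpha$ is therefore $1.938\ldots$ In dimension $r$, we obtain lower and upper coefficients that both equal $(1+o(1))r/\ln r$ as $r\to\infty$. We also bound the worst-case depth of optimal trees when the agents may observe different coordinates.

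**Keywords:** Shared Decision Tree · Greedy Algorithm · Point Color Recognition · Tight Bounds.

## 1 Introduction

Decision trees are usually built by greedy algorithms. General guarantees for these algorithms are well known [4, 6], but they need not describe the actual worst case for a particular family of attributes.

Ostonov, Moshkov and Zielosko [9] extended a greedy algorithm from [6] to distributed decision tables, where one shared tree serves several agents. In their application, each agent has white and green points in the plane, and the attributes are vertical and horizontal lines. They proved that after at most $4\ln\frac1\alpha+1$ queries, at most a fraction $\alpha$ of the white–green pairs remains.

In this paper, we find how far this bound can be improved. We construct tables on which the greedy tree has depth at least $\log_\lambda\frac1\alpha\approx1.938\ln\frac1\alpha$, and prove an upper bound that matches within two queries. The number of agents in the construction grows as $\alpha$ decreases. The corresponding coefficient for optimal trees is $1/\ln2\approx1.443$. In dimension $r$, the greedy coefficient grows like $r/\ln r$, while the optimal one does not change as long as every agent observes all coordinates. We also determine the optimal coefficient for any prescribed family of coordinate sets.

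The closest earlier analyses are one-dimensional. Mehlhorn [5] bounded the decay of subtree weights in weight-balanced search trees in terms of the golden ratio. Hirschberg, Larmore and Molodowitch [2] studied the same decay in optimal search trees. In the plane, a slow step requires cuts in both directions to be poor, and this leads to a different constant. Logarithmic bounds for greedy search under other geometric conditions appear in [7, 8], and optimal search under bounded star number is studied in [10]. Our upper bound for optimal trees uses the alphabetic coding method of Gilbert and Moore [1].

Section 2 gives the definitions, and Sect. 3 proves four auxiliary statements. Section 4 contains the examples and upper bounds for the greedy algorithm. Section 5 treats optimal trees, and Sect. 6 concludes the paper.

## 2 Main Notions

In this section, we recall the model of [9] and restate it in terms of pairs of points.

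A *distributed decision table* is a tuple $\mathcal U=(U_1,\ldots,U_n)$ of decision tables. Let $R(\mathcal U)$ be the number of unordered pairs of rows that belong to the same table and have different decisions. For a sequence $\beta$ of attributes with their values, $\mathcal U\beta$ is obtained by deleting the rows that contradict $\beta$. An attribute absent from a table deletes none of its rows.

Throughout, $0<\alpha<1$. A decision tree is an *$\alpha$-decision tree for $\mathcal U$* if $R(\mathcal U\beta)\le\alpha R(\mathcal U)$ for the sequence $\beta$ along every path from the root to a terminal node. The labels of terminal nodes will play no role. We write $d(\Gamma)$ for the depth of a tree $\Gamma$, and $d_\alpha(\mathcal U)$ for the minimum depth of an $\alpha$-decision tree.

The *greedy tree* $\mathcal W_\alpha(\mathcal U)$ stops as soon as $R(\mathcal U\beta)\le\alpha R(\mathcal U)$. Otherwise it queries an attribute $g$ that minimizes
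$$Q(g)=\max_\sigma R(\mathcal U\beta(g,\sigma)).$$
Our results hold for every rule of breaking ties.

Let $m\ge2$ and $[m]=\{1,\ldots,m\}$. An *$r$-dimensional RPC-table* is given by a set of points of $[m]^r$ colored white and green, with both colors present. The rows correspond to the points, and the decisions are the colors. The attributes are $g_{j,c}$ for $j\in[r]$ and $c\in[m+1]$. Here $g_{j,c}(x)=1$ if $x_j\ge c$, and $g_{j,c}(x)=0$ otherwise. We call $j$ the *direction* of the attribute. For $r=2$, these are the $m$-RPC-tables of [9], with each point replaced by the indices of its square.

Let $G_r(\alpha)$ be the supremum of $d(\mathcal W_\alpha(\mathcal U))$ over all $m$, all $n$, and all tuples of $n$ such tables on $[m]^r$.

A *pair* consists of a white point and a green point of the same table. Pairs from different tables are counted separately. Any nonempty finite list of pairs of distinct points, with repetitions, can be realized by using one two-row table for each entry.

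For a set $P$ of pairs, $P[x_j\ge c]$ is the set of pairs in $P$ both of whose points satisfy $x_j\ge c$. We define $P[x_j\le c]$ similarly. If $P$ is the set of remaining pairs, then
$$Q(g_{j,c})=\max\{|P[x_j\le c-1]|,\ |P[x_j\ge c]|\}.$$

A *slab* is a set $\{x\in[m]^r:x_j=c\}$ with $c\in[m]$. A pair *lies in* a slab if both its points do. Since these points differ, each pair lies in at most $r-1$ slabs.

A *greedy path* of length $h$ is the sequence $P_0,\ldots,P_h$ of sets of remaining pairs along a path from the root of a greedy tree, where $P_h\neq\emptyset$. *Step $t$* leads from $P_t$ to $P_{t+1}$. Put
$$R_t=|P_t|,\qquad e_t=2R_{t+1}-R_t.$$
The number $e_t$ may be negative. At step $t$, every attribute $g$ satisfies $Q(g)\ge R_{t+1}$. Also $R_{t+1}<R_t$, because some attribute separates the points of a remaining pair.

Finally, $\lambda$ denotes the largest root of $\lambda^3-4\lambda+2=0$, and $\rho=1/\lambda$. We have $1.675<\lambda<1.676$.

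## 3 Auxiliary Statements

In this section, we fix a greedy path $P_0,\ldots,P_h$. The first two statements hold in every dimension.

**Lemma 1.** *Let $0\le t<h$.*

*(a) For every direction $j$, there is $c\in[m]$ such that both $P_t[x_j\le c]$ and $P_t[x_j\ge c]$ contain at least $R_{t+1}$ pairs. The slab $x_j=c$, called a median slab, contains at least $e_t$ pairs of $P_t$.*

*(b) If step $t$ uses direction $j$, there is a median slab $F_t=\{x_j=c\}$ such that $P_{t+1}=P_t[x_j\ge c]$ or $P_{t+1}=P_t[x_j\le c]$. Every pair of $P_t$ lying in $F_t$ belongs to $P_{t+1}$. At most $R_t-R_{t+1}$ pairs of $P_{t+1}$ do not lie in $F_t$.*

*Proof.* (a) Take the largest $c\in[m]$ with $|P_t[x_j\ge c]|\ge R_{t+1}$. Then $|P_t[x_j\ge c+1]|<R_{t+1}$. Since $Q(g_{j,c+1})\ge R_{t+1}$, we get $|P_t[x_j\le c]|\ge R_{t+1}$. The two sets in the statement therefore have at least $2R_{t+1}-R_t$ common pairs.

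(b) By reflection, we may assume that $P_{t+1}=P_t[x_j\ge c_0]$. The number $c$ chosen in (a) is at least $c_0$. Hence $P_t[x_j\ge c]$ is a subset of $P_{t+1}$ with at least $R_{t+1}$ elements, and so equals $P_{t+1}$. The other assertions follow, since $R_{t+1}-e_t=R_t-R_{t+1}$. □

We call $F_t$ the *face* of step $t$. Step $t$ is a *repetition* if $F_t=F_s$ for some $s<t$.

**Lemma 2.** *If step $t$ is a repetition, then all pairs of $P_{t+1}$ lie in $F_t$. A greedy path has at most $r-1$ repetitions.*

*Proof.* Let $F_t=F_s=\{x_j=c\}$ with $s<t$. If the two steps kept the same side of this slab, we would have $P_{t+1}=P_t$. Thus they keep opposite sides, which proves the first assertion.

No later step uses direction $j$, since it would keep either all pairs or none. So different repetitions have different faces. A pair of $P_h$ lies in all of these faces, so there are at most $r-1$ of them. □

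For the rest of this section, assume that $r=2$ and that the path has no repetitions. Each pair now lies in at most one slab. A step that keeps much more than half of the pairs needs both a heavy horizontal slab and a heavy vertical slab, and one of them becomes a face. We account for this with a potential.

At time $t$, call the slabs $F_0,\ldots,F_{t-1}$ *old* and all others *new*. Define:

- $Z_t$, the number of pairs of $P_t$ lying in old slabs;
- $L_t$, the largest number of pairs of $P_t$ lying in one new slab, or $0$ if there is no new slab;
- $Y_t=R_t-Z_t-L_t\ge0$.

The equation for $\lambda$ shows that the following two expressions are equal:
$$B=\frac{\lambda-1}{2-\lambda}=1+\lambda-\rho.$$
Put
$$\Phi_t=(B+1)R_t-Z_t-\rho L_t,\qquad s_t=\Phi_t-\lambda\Phi_{t+1}.$$
Then $B>2$ and
$$BR_t\le\Phi_t\le(B+1)R_t.\tag{1}$$

**Lemma 3.** *For $0\le t<h$, let $a_t=L_t-e_t$, $b_t=Z_{t+1}-e_t$ and $\gamma_t=Y_t-Y_{t+1}-e_t$.*

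*(a) We have*
$$s_t=(1-\rho)a_t+(\lambda-1)b_t+\gamma_t.$$
*Moreover, $a_t\ge0$, $b_t\ge0$, $L_{t+1}\le L_t$ and $\gamma_t\ge\min\{0,L_{t+1}-e_t\}$.*

*(b) If $s_t<0$, then $e_t>0$, $Z_{t+1}\ge2e_t$ and $s_t\ge L_{t+1}-(2-\lambda)e_t$.*

*Proof.* (a) Since $\lambda(B+1)=2B+1$,
$$\Phi_t=BR_t+Y_t+(1-\rho)L_t,\qquad \lambda\Phi_{t+1}=2BR_{t+1}+Y_{t+1}-(\lambda-1)Z_{t+1}.$$
Subtracting and using $B=(1-\rho)+(\lambda-1)+1$ gives the identity.

The face $F_t$ is new at time $t$. Let it contain $f$ pairs of $P_t$. By Lemma 1, $f\ge e_t$ and all these pairs survive. Hence $a_t,b_t\ge0$.

Among the other new slabs, choose one with the largest number $w$ of pairs of $P_t$. Put $w=0$ if there is none. Then $L_t=\max\{f,w\}$ and $L_{t+1}\le w$. The number $Y_{t+1}$ is at most the number of pairs of $P_{t+1}$ lying neither in $F_0,\ldots,F_t$ nor in the chosen slab. Therefore
$$Y_{t+1}\le R_t-Z_t-f-w=Y_t-\min\{f,w\}.$$
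Consequently,
$$\gamma_t\ge\min\{0,w-e_t\}\ge\min\{0,L_{t+1}-e_t\}.\tag{2}$$

(b) If $s_t<0$, then $\gamma_t<0$, and (2) gives $e_t>w\ge L_{t+1}\ge0$. Take a median slab $S$ perpendicular to $F_t$. It contains at least $e_t>w$ pairs of $P_t$, so it is old.

Write $S=\{x_j=c\}$. Since $S$ is an earlier face, $P_t=P_t[x_j\ge c]$ or $P_t=P_t[x_j\le c]$. The median property then implies that $S$ itself contains at least $R_{t+1}$ pairs of $P_t$. At least $R_{t+1}-(R_t-R_{t+1})=e_t$ of them survive step $t$. Adding the pairs in $F_t$, we obtain $Z_{t+1}\ge2e_t$, that is, $b_t\ge e_t$. Part (a) now gives
$$s_t\ge(\lambda-1)e_t+L_{t+1}-e_t.\qquad\square$$

The next statement shows that a step with $s_t<0$ is compensated by the two steps after it.

**Lemma 4.** *If $s_t<0$ and $t+3\le h$, then $\lambda^3\Phi_{t+3}\le\Phi_t$.*

*Proof.* Write $e=e_t$, $\ell=L_{t+1}$, $\ell'=L_{t+2}$ and $b=b_{t+1}$. By Lemma 3, $b\ge0$, $e_{t+1}\le\ell$, $e_{t+2}\le\ell'$, and
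$$s_t\ge\ell-(2-\lambda)e,\qquad 0\le\ell'\le\ell<(2-\lambda)e.\tag{3}$$
Lemma 3(a) for step $t+1$ gives
$$s_{t+1}\ge(\lambda-1)b+\ell'-\ell.\tag{4}$$
Either $s_{t+2}\ge0$, or Lemma 3(b) applies to step $t+2$. In both cases,
$$s_{t+2}\ge-(2-\lambda)\ell'.\tag{5}$$

We need a second bound on $s_{t+2}$. At time $t+1$, the old slabs contain at least $2e$ pairs. During step $t+1$ they lose at most $R_{t+1}-R_{t+2}$ pairs, and the new face adds at least $e_{t+1}$. Hence $b\ge2e-(R_{t+1}-R_{t+2})$, and
$$R_{t+2}=(R_{t+1}-R_{t+2})+e_{t+1}\ge2e-b+e_{t+1}.$$
Since $Z_{t+3}\ge e_{t+2}$, we have $Y_{t+3}\le R_{t+3}-e_{t+2}$. Therefore
$$\begin{aligned}
s_{t+2}\ge\gamma_{t+2}&\ge R_{t+2}-R_{t+3}-Z_{t+2}-\ell'\\
&=\tfrac12(R_{t+2}-e_{t+2})-(b+e_{t+1})-\ell'\\
&\ge e-\tfrac32b-\tfrac12\ell-\tfrac32\ell'.
\end{aligned}\tag{6}$$

Add the first inequality of (3) and the inequalities (4), (5), (6), with weights $1$, $\lambda$, $\lambda^2-\frac34$ and $\frac34$, respectively. This gives
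$$\begin{aligned}
s_t+\lambda s_{t+1}+\lambda^2s_{t+2}\ge{}&\left(\lambda-\tfrac54\right)e+\left(\lambda^2-\lambda-\tfrac98\right)b-\left(\lambda-\tfrac58\right)\ell\\
&-\left[\left(\lambda^2-\tfrac34\right)(2-\lambda)-\lambda+\tfrac98\right]\ell'.
\end{aligned}$$
As $1.675<\lambda<1.676$, the coefficient of $b$ is positive. By (3), the right side is at least
$$0.425e-1.051\ell-0.12\ell'\ge(0.425-1.171\cdot0.325)e>0.$$
The left side equals $\Phi_t-\lambda^3\Phi_{t+3}$. □

## 4 Main Results

In this section, we determine $G_2(\alpha)$ within two queries and then turn to higher dimensions.

**Theorem 1.** *For $0<\alpha<1$,*
$$\left\lceil\log_\lambda\frac1\alpha\right\rceil\le G_2(\alpha)\le\left\lceil\log_\lambda\frac1\alpha\right\rceil+2.$$

*Proof.* **Lower bound.** Put $k=\lceil\log_\lambda\frac1\alpha\rceil-1$, so that $\rho^k>\alpha$. Let $T\ge k+2$ and $m=T+1$. We first allow pairs to have positive real weights. For $t=1,\ldots,T$, *group $t$* consists of three pairs:

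| Pair | Weight |
|---|---|
| $\{(t,2),(t,3)\}$ | $(1-\rho)^2\rho^t$ |
| $\{(t,2),(t,1)\}$ | $(1-\rho)^2\rho^t$ |
| $\{(t,2),(t+1,2)\}$ | $(2\rho-1)(1-\rho)\rho^t$ |

Group $t$ has weight $(1-\rho)\rho^t$. Thus groups $t,\ldots,T$ have total weight
$$M_t=\rho^t-\rho^{T+1}.$$
Choose $T$ so large that $M_{k+1}>\alpha M_1$.

Suppose that exactly the groups $t,\ldots,T$ remain, where $t\le T-2$. The attribute $g_{1,t+1}$ leaves weight $2(1-\rho)^2\rho^t$ on its left. On its right it leaves
$$M_{t+1}\ge\rho(1-\rho^2)\rho^t>2(1-\rho)^2\rho^t.$$
So $Q(g_{1,t+1})=M_{t+1}$. Every other attribute has a strictly larger value of $Q$:

- If $c\le t$, then $Q(g_{1,c})=M_t$.
- If $c\ge t+2$, the left side of $g_{1,c}$ contains group $t$ and both vertical pairs of group $t+1$. Since $2\rho^3-4\rho^2+1=0$, their weight is
$$(1-\rho)\rho^t+2(1-\rho)^2\rho^{t+1}=\rho^{t+1}>M_{t+1}.$$
- For any $c$, one side of $g_{2,c}$ contains the horizontal pair and at least one vertical pair of every remaining group. These make up a fraction $(2\rho-1)+(1-\rho)=\rho$ of each group. Hence
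$$Q(g_{2,c})\ge\rho M_t=\rho^{t+1}-\rho^{T+2}>M_{t+1}.$$

The greedy tree must therefore query $g_{1,t+1}$, and the answer $1$ leaves exactly the groups $t+1,\ldots,T$. After $k$ such answers, the remaining weight is $M_{k+1}>\alpha M_1$. So the depth is at least $k+1$.

This conclusion rests on finitely many strict homogeneous linear inequalities between the weights. They remain true for sufficiently close rational weights, which can be scaled to integers. Replacing each pair of weight $w$ by $w$ two-row tables gives the required distributed table.

**Upper bound.** First consider a greedy path of length $h$ without repetitions. If $s_t<0$, Lemma 3(b) gives $2e_t\le R_{t+1}=(R_t+e_t)/2$, so $e_t\le R_t/3$. Hence every step satisfies $s_t\ge-(2-\lambda)R_t/3$. By (1),
$$\lambda\Phi_{t+1}\le1.06\,\Phi_t.\tag{7}$$

Move along the path, advancing one step when $s_t\ge0$ and three steps when $s_t<0$, for as long as possible. By Lemma 4, no move increases $\lambda^t\Phi_t$. At most two steps remain at the end, and we apply (7) to them. Using (1) and $(B+1)/B=1/(\lambda-1)$, we obtain
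$$R_h\le\frac{1.06^2}{\lambda-1}\,\lambda^{-h}R_0\le\lambda^{1-h}R_0.\tag{8}$$

Now suppose that step $u$ is the first repetition. Then (8) applies to $P_0,\ldots,P_u$. By Lemma 2, all pairs remaining after step $u$ lie in $F_u$, so none lies in a perpendicular slab. Lemma 1(a) gives $e_t\le0$, that is, $R_{t+1}\le R_t/2$, for all $t>u$. Thus $R_h\le2^{-(h-u-1)}\lambda^{1-u}R_0$.

In both cases,
$$R_h\le\lambda^{2-h}R_0.$$
A greedy tree of depth $p$ has a greedy path of length $p-1$ with $R_{p-1}>\alpha R_0$. Hence $p<\log_\lambda\frac1\alpha+3$, which gives the upper bound. □

**Corollary 1.** *As $\alpha\to0$, the ratio $G_2(\alpha)/\ln\frac1\alpha$ tends to $1/\ln\lambda=1.938\ldots$*

In dimension $r$, the method of [9] gives the coefficient $2r$. The next theorem improves it by a factor of order $\ln r$ and shows that this improvement is asymptotically best possible.

**Theorem 2.** *Let $r\ge2$ and $0<\alpha<1$, and let $\theta>1$ satisfy $\theta^{r-1}(\theta-1)=1$. Then*
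$$\left\lceil\frac{r}{\ln(r+1)}\ln\frac1\alpha\right\rceil\le G_r(\alpha)\le\left\lceil\frac1{\ln\theta}\ln\frac1\alpha\right\rceil+2r-2.$$
*Both coefficients of $\ln\frac1\alpha$ equal $(1+o(1))r/\ln r$ as $r\to\infty$.*

*Proof.* **Lower bound.** Let $m=T+1$. For $i\in[T]$ and $j\in[r]$, take the pair consisting of $(i+1,\ldots,i+1)$ and the point obtained from it by decreasing coordinate $j$ by one. *Arm $j$ of star $i$* consists of $w_i=(r+1)^{T-i}$ copies of this pair. The stars after star $i$ contain $w_i-1$ pairs in total.

Suppose that a nonempty set of arms of star $i$ remains, together with all later stars. Let $N$ be the number of these pairs. There are three cases for an attribute $g_{j,c}$:

- If $c=i+1$ and arm $j$ remains, then $Q=N-w_i$. The answer $1$ removes exactly this arm.
- If $c\ge i+2$, one side contains all remaining arms of star $i$. So $Q\ge N-w_i+1$.
- Otherwise $Q=N$.

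Thus, along the answers $1$, the greedy tree removes one arm at a time, star by star. After $t=kr+s$ steps, where $0\le s<r$ and $k<T$, the number of remaining pairs is $(r+1-s)(r+1)^{T-k-1}-1$. Hence
$$\lim_{T\to\infty}\frac{R_t}{R_0}=\frac{r+1-s}{(r+1)^{k+1}}\ge(r+1)^{-t/r}.$$
The inequality follows from the convexity of $s\mapsto(r+1)^{1-s/r}$ on $[0,r]$. For $t=\lceil r\log_{r+1}\frac1\alpha\rceil-1$, the limit exceeds $\alpha$. For large $T$, the depth is therefore at least $t+1$.

**Upper bound.** Consider a greedy path of length $h$. Let $t_0<\cdots<t_{k-1}$ be its steps that are not repetitions. Their faces are distinct, and $k\ge h-r+1$ by Lemma 2. By Lemma 1(b),
$$\sum_{i<k}\theta^i\,\bigl|\{\pi\in P_{t_i+1}:\pi\text{ does not lie in }F_{t_i}\}\bigr|\le\sum_{i<k}\theta^i\,|P_{t_i}\setminus P_{t_i+1}|.\tag{9}$$

A pair that survives the first $i$ of these steps lies in at most $r-1$ of their faces. The weights increase, so its contribution to the left side is at least
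$$\sum_{0\le s\le i-r}\theta^s\ge\frac{\theta^{i-r+1}-1}{\theta-1}=\theta^i-\theta^{r-1}.$$
This also holds when the sum is empty.

A pair removed at step $t_i$ contributes $\theta^i$ to the right side of (9), and all other pairs contribute nothing to it. So each removed pair contributes at least $-\theta^{r-1}$ to the left side minus the right side. Each pair of $P_h$ contributes at least $\theta^k-\theta^{r-1}$. Summing, we get $\theta^kR_h\le\theta^{r-1}R_0$, and hence
$$R_h\le\theta^{2r-2-h}R_0.$$
The depth bound follows as in Theorem 1.

Finally, $y=\ln\theta$ satisfies $(r-1)y=-\ln(\exp(y)-1)$. As $r\to\infty$, we have $y\to0$ and $ry\sim\ln(1/y)$. Thus $y\sim(\ln r)/r$. □

## 5 Optimal Trees for Point Color Recognition

In this section, we find how much can be gained by replacing the greedy algorithm with any other. We also allow the agents to use different attributes, as in the general model of [9].

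Let $\mathcal H$ be a nonempty family of nonempty subsets of $[r]$. An *$\mathcal H$-table* is a distributed table in which each $U_i$ is an RPC-table on $[m]^{S_i}$ for some $S_i\in\mathcal H$. The attributes of $U_i$ are all $g_{j,c}$ with $j\in S_i$.

Let $\psi=\psi(\mathcal H)$ be the largest number for which there are sets $A_1,\ldots,A_\psi\in\mathcal H$ and coordinates $j_1,\ldots,j_\psi$ such that $j_a\in A_b$ if and only if $a=b$. This parameter was suggested by the edge quasi-packing number of [3]. For $\mathcal H=\{[r]\}$, we have $\psi=1$.

**Theorem 3.** *Let $n\ge\psi$, $0<\alpha<1$ and*
$$\Lambda=\min\left\{\log_2\frac1\alpha,\ \frac12\log_2\frac n\alpha\right\}.$$
*The maximum of $d_\alpha(\mathcal U)$ over all $\mathcal H$-tables with at most $n$ tables and any grid size lies between*
$$\psi\bigl(\Lambda-\log_2(6\psi)\bigr)\qquad\text{and}\qquad\psi\bigl(\lceil\Lambda\rceil+2r\bigr).$$

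*Proof.* **Upper bound.** We first recall the method of [1]. Suppose that the possible values of one coordinate have nonnegative weights with sum $W$. Represent the values, in order, by consecutive segments of these lengths in $[0,W]$. Locate the midpoint of the unknown value's segment by bisection. Each question is a threshold attribute, and we skip questions whose answers are already implied.

After $q$ questions, the possible midpoints lie in an interval of length $2^{-q}W$. If at least two values remain, their total weight is at most twice the distance between the extreme midpoints. Thus either the coordinate is *fixed*, meaning that only one value remains, or the remaining weight is at most $2^{1-q}W$.

Now consider finitely many weighted *items*, each a point of $[m]^S$ for some $S\in\mathcal H$. An item is *live* if it agrees with all answers and has a coordinate that is not fixed. We claim that, for every integer $h\ge0$, at most $\psi(h+2r)$ queries reduce the live weight to at most $2^{-h}$ times the total weight.

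We work in phases and stop if no item is live. At the start of a phase, choose an inclusion-minimal set $C$ of unfixed coordinates that meets the coordinate set of every live item. By minimality, for each $j\in C$ there is $S\in\mathcal H$ with $S\cap C=\{j\}$. Hence $|C|\le\psi$.

Assign each live item to one of its coordinates in $C$. On each coordinate of $C$, run the search above with the weights of the assigned items, asking one question per coordinate in each round. End the phase after the first round that fixes a coordinate.

Before the last round of a phase, no coordinate of $C$ is fixed. So a phase with $q$ rounds, complete or interrupted, multiplies the live weight by at most $2^{2-q}$. There are at most $r$ phases. Therefore $h+2r$ rounds suffice, which proves the claim.

We apply the claim in two ways. First, represent each pair by its white point, with weight one. The item of a surviving pair is live, since the two points of the pair differ. Thus $h=\lceil\log_2\frac1\alpha\rceil$ gives an $\alpha$-decision tree.

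Second, let $p_i=R(U_i)/R(\mathcal U)$. Distribute the weight $\sqrt{p_i}$ evenly over the white points of $U_i$, and the same weight evenly over its green points. The total weight is $2\sum_i\sqrt{p_i}\le2\sqrt n$. At a terminal node with answers $\beta$, let $u_i$ and $v_i$ be the weights of the live white and green points of $U_i$. Both points of a surviving pair are live, so
$$\frac{R(\mathcal U\beta)}{R(\mathcal U)}\le\sum_iu_iv_i\le\frac14\Bigl(\sum_i(u_i+v_i)\Bigr)^2\le n4^{-h}.$$
Thus $h=\lceil\frac12\log_2\frac n\alpha\rceil$ also suffices.

**Lower bound.** Take $A_a$ and $j_a$ from the definition of $\psi$. Let $q=\lfloor n/\psi\rfloor\ge n/(2\psi)$. Choose a positive integer $K$ with $K^2\ge1/\alpha$, put $m=2Kq$, and divide $[m]$ into $q$ consecutive blocks of length $2K$.

For each $a$ and each block, form a table on $[m]^{A_a}$. Coordinate $j_a$ of its points runs through the block, all other coordinates equal $1$, and the colors alternate. There are $\psi q\le n$ tables, and $R(\mathcal U)=\psi qK^2$.

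Run an $\alpha$-decision tree of depth $p$ on the $m^\psi$ points of $[m]^r$ whose coordinates other than $j_1,\ldots,j_\psi$ equal $1$. Some terminal node receives at least $2^{-p}m^\psi$ of them. These points form a product of intervals $I_1\times\cdots\times I_\psi$. Hence $|I_a|=\varepsilon m$ for some $a$ and some $\varepsilon\ge2^{-p/\psi}$.

Since $A_a$ contains no $j_b$ with $b\ne a$, every point of the tables on $[m]^{A_a}$ with coordinate $j_a$ in $I_a$ survives at this node. The interval $I_a$ meets at most $q\varepsilon+2$ blocks. An intersection with $l$ elements contributes $\lfloor l^2/4\rfloor$ pairs. By the Cauchy–Schwarz inequality,
$$\frac{K^2q^2\varepsilon^2}{q\varepsilon+2}-q\le\alpha\psi qK^2.$$
Consequently,
$$\frac13\min\{\varepsilon,q\varepsilon^2\}\le\frac{q\varepsilon^2}{q\varepsilon+2}\le2\psi\alpha.$$
It follows that $\varepsilon\le6\psi\max\{\alpha,\sqrt{\alpha/n}\}=6\psi2^{-\Lambda}$. So $p\ge\psi(\Lambda-\log_2(6\psi))$. □

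**Corollary 2.** *Suppose that all agents observe all $r$ coordinates, and that the number of agents and the grid size are unrestricted. Then the worst-case value of $d_\alpha$ is $\log_2\frac1\alpha+O(r)$. For $r=2$, the ratio of $G_2(\alpha)$ to this value tends to $\log_\lambda2=1.343\ldots$ as $\alpha\to0$.*

The upper bound in this special case is simply the method of [1] applied to one coordinate after another.

## 6 Conclusions

We have shown that the coefficient $4$ in the planar bound of [9] can be lowered to $1/\ln\lambda=1.938\ldots$ and no further for the greedy algorithm. Other algorithms can lower it to $1/\ln2$ and no further. In dimension $r$, the greedy coefficient grows like $r/\ln r$. For optimal trees with an unrestricted number of agents, the coefficient is $\psi(\mathcal H)/\ln2$.

Two questions remain open. Our examples for the greedy algorithm use more agents as $\alpha$ decreases, so they do not determine its coefficient for a fixed number of agents. Also, Theorem 2 does not give the exact coefficient in any fixed dimension $r\ge3$.
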